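\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Po}{\mathit{Po}}
\newcommand{\Ne}{\mathit{Ne}}
\newcommand{\Next}{\bigcirc}
\newcommand{\U}{\mathbin{\sqcup}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ax}{\mathrm{Ax}_K}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}

\title{Possibilistic Computation Tree Logic over\\
Infinitely-Valued Kripke Structures:\\
A Finitary Weakly Complete Axiomatization\\ for Every Closed Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

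\begin{document}
\maketitle

\begin{abstract}
Possibilistic computation tree logic (PoCTL) describes branching systems whose transitions carry degrees of possibility. For structures with finitely many degrees, Li gave a weakly complete calculus and a $2^{O(n^2)}$ decision procedure, with bounded operators unfolded in advance. That calculus is unsound over unrestricted structures. For every closed scale $K\subseteq[0,1]$ containing $0$ and $1$, we give a finitary calculus that is sound and weakly complete over countable normalized $K$-valued structures. The case $K=[0,1]$ is the unrestricted semantics, and there all side conditions are decidable. Limits are handled by two one-premise rules with a fresh threshold. The underlying tableau takes time $2^{O(n)}$ with binary horizons, once the position of the input thresholds in $K$ is known. Satisfiability with binary horizons is therefore EXPTIME-complete over both unrestricted and finitely-valued structures. Finally, an infinitary extension is strongly complete when the unbounded always operator occurs only positively in the premises and only negatively in the conclusion. Without this restriction, no sound calculus with a countable, Borel, or even $\Sig$ set of rule instances is strongly complete.
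\end{abstract}

\section{Introduction}

Temporal logics specify how a system may evolve, and computation tree logic (CTL) is the standard one for branching behavior \cite{BK08}. When the transitions of a system are only more or less plausible, a specification must also refer to their degrees. Possibilistic computation tree logic (PoCTL) does so by replacing the path quantifiers of CTL with bounds on a possibility measure. Its expressiveness and model-checking problem were studied by Li, Li and Ma \cite{LLM15}.

The closest earlier work on its proof theory is that of Li \cite{Li25}. It treats possibilistic Kripke structures (PKSs) with \emph{finitely many transition values}. For this class it proves weak completeness of a finitary calculus, EXPTIME-completeness of the unbounded language, and $2^{O(n^2)}$ bounds on running time and model size. It also gives a formula that its calculus refutes but that holds in a PKS with infinitely many values. Its conclusion leaves three matters open: unrestricted structures, horizons written in binary, and strong completeness. We address all three.

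Several neighboring results are relevant. Emerson and Halpern \cite{EH85} proved completeness for CTL by refuting deleted tableau nodes. Emerson, Mok, Sistla and Srinivasan \cite{EMSS92} gave an exponential-time tableau for CTL with time bounds. In G\"odel logic it is customary to let the truth values range over an arbitrary closed set \cite{BPZ07}, and G\"odel linear temporal logic is decidable and axiomatizable although it lacks the finite-model property \cite{ADFM23}. Infinitary rules give strong completeness for program logics \cite{Gol82} and for probabilistic linear temporal logic \cite{DO15}. Li \cite{Li25} suggests such rules for PoCTL, following work of He et al.\ on possibilistic linear temporal logic.

The difficulty with infinitely many values is that the fixed-point laws fail. A formula $\Po_{\ge r}(\lozenge a)$ may hold at a state where $a$ is false and yet hold at none of its successors. The formula $\Po_{>r}(\square a)$ still unfolds, but it is no longer a greatest fixed point. We retain each law only for the bounds at which it is sound, and add two rules that move an obligation to a nearby fresh threshold. These rules are modeled on the density rule of Takeuti and Titani \cite{TT84}, with a rational constant in place of a fresh variable.

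From \cite{EH85,Li25} we take the elimination of types, the use of independent ranks, and the cyclic scheduling of eventualities. Our tableau differs in that it witnesses a requirement by a whole infinite sequence of types. A counter then assigns weights that converge to the thresholds.

The main result is a finitary, sound and weakly complete axiomatization over $K$-valued PKSs, for every closed $K\subseteq[0,1]$ containing $0$ and $1$ (Theorem~\ref{thm:complete}). The tableau gives a $2^{O(n)}$ time bound with binary horizons for unrestricted PKSs (Theorem~\ref{thm:decision}). For finitely-valued PKSs it lowers both bounds of \cite{Li25} to $2^{O(n)}$, again with binary horizons (Corollary~\ref{cor:fv}). We also prove strong completeness of an infinitary extension under a polarity restriction (Theorem~\ref{thm:strong}). A single premise violating that restriction defeats every calculus with a $\Sig$ set of rule instances (Theorem~\ref{thm:nogo}).

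Section~2 fixes the semantics and shows which laws fail. Section~3 develops the tableau and the model construction. Section~4 presents the axiomatization, and Section~5 concludes.

\section{Preliminaries}

\subsection{Possibilistic Kripke structures and scales}

Fix a countably infinite set $AP$ of atoms. A \emph{scale} is a closed set $K\subseteq[0,1]$ with $0,1\in K$. Throughout, $K$ is an arbitrary scale and $\sup\emptyset=0$.

\begin{definition}
A PKS is a triple $M=(S,P,L)$ with $S$ countable and nonempty, $L:S\to2^{AP}$, and $P:S\times S\to[0,1]$ satisfying the normal condition $\sup_{u'}P(u,u')=1$ for all $u$. It is \emph{$K$-valued} if $P$ takes its values in $K$. A \emph{path} is an infinite sequence $u_0u_1\cdots$ of states, and its \emph{possibility} is $\inf_jP(u_j,u_{j+1})$.
\end{definition}

We omit the initial distribution, which does not affect truth at a state. Allowing steps of weight $0$ in paths changes none of the suprema below.

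\subsection{PoCTL formulae and their bounds}

A \emph{bound} is an expression ${\ge}r$ with $0<r\le1$, or ${>}r$ with $0\le r<1$. The rational number $r$ is its \emph{threshold}. A number \emph{meets} a bound if it satisfies the inequality.

\begin{definition}
State formulas and path formulas are given by
\[
\Phi::=\true\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid\Po_b(\varphi),\qquad
\varphi::=\Next\Phi\mid\Phi\U^{\le h}\Phi\mid\square^{\le h}\Phi,
\]
where $a\in AP$, $b$ is a bound, and $h\in\mathbb N\cup\{\infty\}$ is the \emph{horizon}.
A path satisfies $\Next\Phi$ if $\Phi$ holds at position $1$. It satisfies $\Phi\U^{\le h}\Psi$ if $\Psi$ holds at some position $j\le h$ and $\Phi$ holds at all earlier positions. It satisfies $\square^{\le h}\Phi$ if $\Phi$ holds at all positions $j\le h$.

Let $v(u,\varphi)$ be the supremum of the possibilities of the paths from $u$ that satisfy $\varphi$. Then $u\models\Po_b(\varphi)$ iff $v(u,\varphi)$ meets $b$. Atoms and Boolean connectives are interpreted as usual.
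\end{definition}

The horizon $\infty$ is not written, and such operators are called \emph{unbounded}. We put $\lozenge^{\le h}\Phi=\true\U^{\le h}\Phi$ and $\infty\pm1=\infty$. We write $\Gamma\models_K\Phi$ if $\Phi$ holds at every state of a $K$-valued PKS at which all of $\Gamma$ holds. Validity and satisfiability over $K$ are defined accordingly.

Up to abbreviations, this is the language of \cite{Li25}. An interval constraint is a Boolean combination of at most two bounds. The necessity $\Ne$ of an event is one minus the possibility of its complement. The complement of $\Phi\U^{\le h}\Psi$ is the union of $\square^{\le h}\neg\Psi$ and $\neg\Psi\U^{\le h}(\neg\Phi\wedge\neg\Psi)$, and $\Po_b$ turns finite unions into disjunctions. This also accounts for release.

The \emph{size} $n$ of a formula is the number of its distinct subformulas plus the total length of the binary codes of their thresholds and finite horizons. Expanding the abbreviations increases $n$ by a constant factor.

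Let $K_b$ be the set of points of $K$ that meet $b$. Write $c\preceq b$ if $K_b\subseteq K_c$. This is a total preorder, with strict part $\prec$. Since $K$ is closed, all values $v(u,\varphi)$ in a $K$-valued PKS belong to $K$. Bounds with the same set $K_b$ are therefore interchangeable.

\begin{definition}[Kinds of bounds]
The bound ${\ge}r$ is \emph{rising} if $r$ is a limit of smaller points of $K$. The bound ${>}r$ is \emph{falling} if $r$ is a limit of larger points of $K$. All other bounds are \emph{exact}.
\end{definition}

If $K$ is finite, all bounds are exact. If $K=[0,1]$, all non-strict bounds are rising and all strict bounds are falling.

\begin{lemma}\label{lem:bounds}
\begin{enumerate}[label=(\roman*)]
\item If $b$ is exact, then $K_b=K_{>q}=K_{\ge q}$ for some rational $q\in(0,1)$.
\item Suppose $c\preceq b$ and $c\ne b$. If $b$ is rising or $c$ is falling, then the threshold of $c$ is smaller than that of $b$.
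\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $q$ in the gap of $K$ immediately below $r$ if $b$ is ${\ge}r$, and immediately above $r$ if $b$ is ${>}r$. For (ii), the threshold of a rising $b$ lies in $K_b$, so it meets $c$. The threshold of a falling $c$ lies in $K\setminus K_c$, so it does not meet $b$. In either case $c\ne b$ gives the claim.
\end{proof}

\subsection{Why the finitely-valued laws fail}

In the next two examples, all weights not listed are $0$.

\begin{example}[Failure of unfolding]
For $k\ge1$ let
\[
P(u,u_k)=P(u_k,y)=P(y,y)=P(z,z)=1,\qquad P(u_k,z)=\tfrac12-\tfrac1{k+2},
\]
with $a$ true only at $z$. Then $v(u,\lozenge a)=v(u,\lozenge^{\le2}a)=1/2$, while $v(u_k,\lozenge a)<1/2$ for every $k$. Thus neither the unbounded nor the bounded formula unfolds at the bound ${\ge}1/2$.
\end{example}

\begin{example}[Failure of coinduction]
Let $P(u_k,u_{k+1})=\frac12+\frac1{k+2}$ and $P(u_k,y)=P(y,y)=1$, with $a$ true exactly at the states $u_k$. Then $a\to\Po_{>1/2}(\Next a)$ holds everywhere, but $\Po_{>1/2}(\square a)$ holds nowhere.
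\end{example}

\section{Satisfiability over $K$-valued PKSs}

\subsection{Closure, complete types and residuals}

Define the path formulas $\top=\square^{\le0}\true$ and $\bot=\square^{\le0}\false$. Put $(\Next\Phi)^-=\square^{\le0}\Phi$. If $\varphi$ has horizon $h>0$, obtain $\varphi^-$ by changing this horizon to $h-1$.

A finite set $C$ of state formulas is \emph{adequate} if it contains $\Po_{\ge1}(\square\true)$, is closed under state subformulas, and contains with each $\Po_b(\varphi)$ the formulas $\Po_b(\top)$, $\Po_b(\bot)$ and, when defined, $\Po_b(\varphi^-)$. Every finite set has an adequate superset. Let $\cl(\Lambda)$ be the least adequate set containing $\Lambda$.

\begin{definition}[Complete type]
A \emph{type} over an adequate set $C$ is a subset $t\subseteq C$ with the following properties, whenever the formulas concerned belong to $C$.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
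\item $\true\in t$; $\neg\Phi\in t$ iff $\Phi\notin t$; and $\Phi\wedge\Psi\in t$ iff $\Phi,\Psi\in t$.
\item $\Po_b(\top)\in t$ and $\Po_b(\bot)\notin t$.
\item $\Po_b(\Phi\U^{\le h}\Psi)\in t$ implies $\Po_b(\Phi\U^{\le h+1}\Psi)\in t$, and $\Po_b(\square^{\le h+1}\Phi)\in t$ implies $\Po_b(\square^{\le h}\Phi)\in t$.
\end{enumerate}
The members of $t$ of the form $\Po_b(\varphi)$ are its \emph{requirements}.
\end{definition}

The \emph{residual} $\partial_t\varphi$ is what remains of $\varphi$ after reading $t$, in the manner of Brzozowski's derivatives \cite{Brz64}. It is given by the first applicable clause:
\begin{itemize}
\item for $\varphi=\Next\Phi$, it is $\varphi^-$;
\item for $\varphi=\Phi\U^{\le h}\Psi$, it is $\top$ if $\Psi\in t$, it is $\bot$ if $\Phi\notin t$ or $h=0$, and otherwise it is $\varphi^-$;
\item for $\varphi=\square^{\le h}\Phi$, it is $\bot$ if $\Phi\notin t$, it is $\top$ if $h=0$, and otherwise it is $\varphi^-$.
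\end{itemize}
For a sequence $\tau=t_0t_1\cdots$ of types, let $\tau^j=t_jt_{j+1}\cdots$. Define $\tau\models\varphi$ as for paths, with membership in place of truth. The residuals of $\varphi$ along $\tau$ are $\varphi_0=\varphi$ and $\varphi_{j+1}=\partial_{t_j}\varphi_j$.

\begin{lemma}\label{lem:res}
\begin{enumerate}[label=(\roman*)]
\item For every $j$, $\tau\models\varphi$ iff $\tau^j\models\varphi_j$.
\item If $\varphi$ is not an unbounded always formula, then $\tau\models\varphi$ iff some $\varphi_j$ is $\top$.
\item If $\varphi$ is not an unbounded until formula, then $\tau\models\varphi$ iff no $\varphi_j$ is $\bot$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the clauses by induction on $j$. For next formulas and finite horizons, the residuals are eventually constant and equal to $\top$ or $\bot$. An unbounded formula either reaches one of these values or remains unchanged forever. In the latter case it is false if it is an until formula and true if it is an always formula.
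\end{proof}

\subsection{Witness sequences}

Write $c\lhd b$ if $c\preceq b$ and, in case $b$ is rising, $c\ne b$. A sequence $\tau=t_0t_1\cdots$ \emph{avoids} $\Po_c(\psi)\in C$ if $\tau\not\models\psi$ and $\Po_c(\psi_j)\notin t_j$ for all $j$.

\begin{definition}[Witness]
Let $T$ be a set of types and $\Po_b(\varphi)\in s\in T$. A \emph{witness} in $T$ for this requirement is a sequence $\tau=t_0t_1\cdots\in T^\omega$ such that:
\begin{enumerate}[label=(W\arabic*),leftmargin=3em]
\item $t_0=s$ and $\tau\models\varphi$;
\item $\tau$ avoids every $\Po_c(\psi)\in C\setminus t_0$ with $c\preceq b$;
\item for all $i\ge0$, $\tau^i$ avoids every $\Po_c(\psi)\in C\setminus t_i$ with $c\lhd b$.
\end{enumerate}
\end{definition}

Condition (W2) adds to (W3) only when $b$ is rising and $c=b$. The witness will then be realized by infinitely many paths, each of possibility below the threshold. Their common origin sees the supremum, whereas a later state sees only the path on which it lies.

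Witnesses are recognized by a finite graph $G_b(T)$. Its vertices are the triples $(t,\chi,N)$ such that $t\in T$, $\Po_b(\chi)\in C$, $\chi\ne\bot$, and $N$ is a set of path formulas $\psi$ with $\Po_b(\psi)\in C\setminus t$. Its edges are the pairs of vertices
\[
(t,\chi,N)\longrightarrow(t',\partial_t\chi,\{\partial_t\psi:\psi\in N\})
\]
such that $\Po_c(\partial_t\psi)\notin t'$ whenever $\Po_c(\psi)\in C\setminus t$ and $c\lhd b$.

The \emph{start vertex} for $\Po_b(\varphi)\in s$ is $(s,\varphi,N_0)$. Here $N_0=\{\psi:\Po_b(\psi)\in C\setminus s\}$ if $b$ is rising, and $N_0=\emptyset$ otherwise.

A vertex $(t,\chi,N)$ \emph{owes} $\Theta$ if $\Theta\in t$ and either $\square\Theta\in N$ or $\Po_c(\square\Theta)\in C\setminus t$ for some $c\lhd b$. An infinite path is \emph{fair} if infinitely often its middle component is not an unbounded until formula and, for each $\square\Theta$ occurring in $C$, infinitely many of its vertices do not owe $\Theta$.

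\begin{lemma}\label{lem:graph}
The witnesses in $T$ for $\Po_b(\varphi)\in s$ are exactly the type sequences of the fair paths of $G_b(T)$ from the start vertex.
\end{lemma}
\begin{proof}
Decorate a witness $\tau$ with the residuals of $\varphi$ and of the members of $N_0$. The resulting triples are vertices by (W1) and (W2), and consecutive triples form edges by (W3). An unbounded until formula $\varphi$ eventually becomes $\top$. If all vertices from position $i$ on owed $\Theta$, then $\tau^i\models\square\Theta$. This contradicts (W3), or (W2) together with Lemma~\ref{lem:res}(i). So the path is fair.

Conversely, a fair path satisfies (W1) by Lemma~\ref{lem:res}. Consider a formula $\Po_c(\psi)$ that has to be avoided from position $i$. By the definitions of vertices and edges, each of its residual formulas is absent from the corresponding type. By (T2), no residual of $\psi$ is $\top$. If $\tau^i\models\psi$, then Lemma~\ref{lem:res}(ii) gives $\psi=\square\Theta$. All vertices from position $i$ on would then owe $\Theta$, contrary to fairness.
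\end{proof}

\subsection{Ranks and deletion}

The absence of $e=\Po_c(\square\Theta)\in C$ from a type is a promise that $\Theta$ will fail. Call a bound $b$ \emph{relevant} to $e$ if $c\preceq b$ and, in case $c$ is falling, $b\ne c$.

For a set $T$ of types, let $F_0=\{s\in T:\Theta\notin s\}$. Obtain $F_{j+1}$ by adding to $F_j$ each $s\in T$ for which every requirement with a relevant bound has a witness $t_0t_1\cdots$ in $T$ satisfying
\begin{equation}\label{eq:rank}
i\ge1\ \text{ and }\ \Theta\in t_1\cap\dots\cap t_i\quad\Longrightarrow\quad t_i\in F_j .
\end{equation}
Let $\rank_e(s)$ be the least $j$ with $s\in F_j$, or $\infty$ if there is none.

The tableau procedure for $\Lambda$ starts with the set $T$ of all types over $C=\cl(\Lambda)$. It applies the following rules as long as possible, recomputing ranks after each deletion.
\begin{enumerate}[label=(D\arabic*),leftmargin=3em]
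\item Delete $s$ if one of its requirements has no witness in $T$.
\item Delete $s$ if $\rank_e(s)=\infty$ for some $e=\Po_c(\square\Theta)\in C\setminus s$.
\end{enumerate}
It \emph{accepts} if some remaining type contains $\Lambda$.

\begin{lemma}\label{lem:cost}
Given the kinds of the bounds in $\cl(\Lambda)$ and the preorder $\preceq$ on them, the procedure runs in time $2^{O(n)}$. Whenever a witness exists, with or without condition \eqref{eq:rank}, there is an ultimately periodic one whose preperiod and period are $2^{O(n)}$.
\end{lemma}
\begin{proof}
Each subformula with a finite horizon $H$ contributes a chain of $H+1$ formulas to $\cl(\Lambda)$, obtained by lowering that horizon. There are $O(n)$ further formulas. The product of the numbers $H+2$ over all chains is $2^{O(n)}$. By (T3), a type meets each chain in an initial or final segment. Hence there are $2^{O(n)}$ types, and they can be listed in time $2^{O(n)}$.

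The set $N_0$ is a union of one interval from each chain and a subset of $O(n)$ further path formulas, among which we count $\top$ and $\bot$. Taking residuals preserves this form. So the part of $G_b(T)$ reachable from a start vertex has size $2^{O(n)}$. To impose \eqref{eq:rank}, add a bit recording whether $\Theta$ has held since position $1$, and require $t\in F_j$ while it has.

Fairness is a generalized B\"uchi condition with $O(n)$ sets. A fair path can thus be found in polynomial time in the size of the graph, as a lasso of polynomial length \cite{BK08}. The number of such tests is polynomial in $|C|$ and the number of types.
\end{proof}

\subsection{Correctness of the procedure}

\begin{theorem}[Realization]\label{thm:real}
If the procedure accepts $\Lambda$, then $\Lambda$ has a $K$-valued model. If $K$ is finite, the model can be taken to have $2^{O(n)}$ states.
\end{theorem}
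\begin{proof}
Let $T$ be the set of remaining types.

\medskip\noindent\emph{Step 1: a finite control graph.}
List the formulas of the form $\Po_c(\square\Theta)$ in $C$ as $e_0,\dots,e_{m-1}$, with arguments $\Theta_0,\dots,\Theta_{m-1}$. Adequacy gives $m\ge1$. Indices are read modulo $m$.

Consider $s\in T$, an index $f$, and a requirement $\rho=\Po_b(\varphi)\in s$. Call $(s,f,\rho)$ \emph{active} if $0<\rank_{e_f}(s)<\infty$ and $b$ is relevant to $e_f$. Choose an ultimately periodic witness $t_0t_1\cdots$ for $\rho$ by Lemma~\ref{lem:cost}. For an active triple, choose it to satisfy \eqref{eq:rank} for $e_f$ with $j=\rank_{e_f}(s)-1$.

Create a chain of new vertices $x_0\to x_1\to\cdots$, with types $t(x_i)=t_i$ and bounds $b(x_i)=b$. Call $x_1$ the \emph{entry} of $(s,f,\rho)$. The vertex $x_0$ has \emph{focus} $f$. A vertex $x_i$ with $i\ge1$ \emph{keeps} the focus $f$ if the triple is active and $\Theta_f\in t_1\cap\dots\cap t_i$. In that case $\rank_{e_f}(t_i)<\rank_{e_f}(s)$. Otherwise $x_i$ \emph{advances} the focus to $f+1$.

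These data are ultimately periodic. Fold the chain into a lasso of length $2^{O(n)}$ whose cycle contains neither $x_0$ nor $x_1$. Finally, add an edge from every vertex with type $s$ and focus $f$ to the entry of every $(s,f,\rho)$. The resulting graph $X$ has $2^{O(n)}$ vertices, and every type of $T$ occurs in it.

\medskip\noindent\emph{Step 2: paths of the control graph.}
Call an infinite path $y_0y_1\cdots$ of $X$ a \emph{$c$-path} if:
\begin{enumerate}[label=(\alph*)]
\item $c\preceq b(y_j)$ for all $j\ge1$;
\item in case $c$ is rising, $y_1$ is an entry or $b(y_1)\ne c$;
\item in case $c$ is falling, $y_j$ is an entry with bound $c$ for only finitely many $j$.
\end{enumerate}
We claim that if $\Po_c(\psi)\in C\setminus t(y_0)$, then the type sequence of a $c$-path from $y_0$ does not satisfy $\psi$.

Call $j$ a \emph{switch} if $y_{j+1}$ is an entry. Cut the path at the switches, so that consecutive pieces share an endpoint. A piece beginning at a switch follows a witness from its beginning, and (W2) applies to it by (a). If $0$ is not a switch, the first piece follows a suffix of a witness, and (W3) applies to it by (a) and (b). Induction over the pieces gives
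\[
\Po_c(\psi_j)\notin t(y_j)\qquad\text{for all }j.
\]
If there are finitely many switches, the last piece is infinite and avoids the residual formula at its start. The claim then follows from Lemma~\ref{lem:res}(i).

Suppose there are infinitely many switches and the path satisfies $\psi$. No $\psi_j$ is $\top$, so $\Po_c(\psi)$ is some $e_f$. Every type on the path contains $\Theta_f$ and omits $e_f$. By (D2), its $e_f$-rank is positive and finite. By (a) and (c), all sufficiently late entries have bounds relevant to $e_f$.

From one switch to the next, either the focus is kept and its rank decreases, or the focus advances by one. It must therefore advance infinitely often, and so it equals $f$ at arbitrarily late switches. From a sufficiently late such switch on, every triple entered is active and the focus is always kept. This contradiction proves the claim.

\medskip\noindent\emph{Step 3: weights.}
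For each bound $b$ of $C$, with threshold $r$, choose $w_b(1),w_b(2),\ldots\in K$ as follows.
\begin{itemize}
\item If $b$ is exact, all terms equal $\min K_b$.
\item If $b$ is rising, the sequence increases strictly to $r$.
\item If $b$ is falling, the sequence decreases strictly to $r$, and $w_b(1)$ is below every threshold of $C$ that exceeds $r$.
\end{itemize}
Put $\bar w_b=\sup_lw_b(l)$. For bounds $b,c$ of $C$,
\begin{equation}\label{eq:w}
\bar w_b\in K_b,\qquad\text{and}\qquad b\prec c\ \Longrightarrow\ \bar w_b\notin K_c .
\end{equation}
For falling $b$ this follows from Lemma~\ref{lem:bounds}(ii). For other $b$ it holds because $\bar w_b=\min K_b$.

The states of the model are the pairs $(x,k)$ with $x\in X$ and $k\ge1$, labeled by $AP\cap t(x)$. For each edge $x\to y$, put $P((x,k),(y,l))=w_{b(y)}(l)$ if $y$ is an entry and $l>k$, or if $y$ is not an entry and $l=k$. All other weights are $0$. The normal condition holds because every type contains $\Po_{\ge1}(\top)$ and $\bar w_{\ge1}=1$.

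We show by induction on $\Phi\in C$ that $(x,k)\models\Phi$ iff $\Phi\in t(x)$. Only $\Phi=\Po_c(\psi)$ needs an argument. If $\Phi\in t(x)$, its chosen witness gives, for each $l>k$, a path from $(x,k)$ that satisfies $\psi$ and has possibility $w_c(l)$. These numbers meet $c$ if $c$ is not rising, and their supremum meets $c$ otherwise.

If $\Phi\notin t(x)$, let $\theta$ be the largest of the following numbers: $0$; all $\bar w_b$ with $b\prec c$; $w_c(k)$, if $c$ is rising; and the threshold of $c$, if $c$ is falling. By \eqref{eq:w}, $\theta$ does not meet $c$.

Consider a path from $(x,k)$ of possibility greater than $\theta$. Its projection to $X$ satisfies (a). It satisfies (b), since otherwise its first weight would be $w_c(k)$. It satisfies (c), since the counter increases at each entry and $w_c(l)$ tends to the threshold of $c$. By Step~2 it does not satisfy $\psi$. Thus $v((x,k),\psi)\le\theta$, and $\Phi$ is false at $(x,k)$.

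If $K$ is finite, all bounds are exact. The same argument then applies to $X$ itself, with weight $\min K_{b(y)}$ on each edge $x\to y$.
\end{proof}

\begin{theorem}[Complexity with binary horizons]\label{thm:decision}
The procedure accepts $\Lambda$ iff $\Lambda$ is satisfiable over $K$. For $K=[0,1]$, satisfiability with binary horizons is decidable in time $2^{O(n)}$ and is EXPTIME-complete.
\end{theorem}
\begin{proof}
One implication is Theorem~\ref{thm:real}. For the other we use Propositions~\ref{prop:sound} and~\ref{prop:survive} below, whose proofs do not depend on the present theorem. By the first, a satisfiable formula is consistent. By the second, a consistent formula is accepted. For $K=[0,1]$, the data needed in Lemma~\ref{lem:cost} are obtained by comparing rationals.

For hardness, recall that CTL satisfiability over serial Kripke structures is EXPTIME-complete \cite{EH85}. Write a CTL formula using only existential path quantifiers. Replace those under an even number of negations by $\Po_{>1/2}$, and the others by $\Po_{\ge1/2}$. A Kripke model with weights $0$ and $1$ satisfies the translation.

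Conversely, take a PKS satisfying the translation and keep the edges of weight greater than $1/2$. The result is serial. For any path event, $\Po_{>1/2}$ implies that the event contains a retained path, and this in turn implies $\Po_{\ge1/2}$. The temporal operators are monotone, so induction on both polarities shows that the CTL formula holds.
\end{proof}

\begin{corollary}[Finitely-valued PKSs]\label{cor:fv}
Over finitely-valued PKSs, satisfiability with binary horizons is decidable in time $2^{O(n)}$ and is EXPTIME-complete. Every formula satisfiable in this class has a model with $2^{O(n)}$ states, and this is optimal up to the constant in the exponent.
\end{corollary}
\begin{proof}
In a finitely-valued PKS all infima and suprema over nonempty sets are attained. So $\Po_b(\varphi)$ holds iff some path satisfies $\varphi$ and has all its weights meeting $b$. As in \cite{Li25}, list $0$, $1$ and the thresholds of $\Lambda$ in increasing order, and form a finite scale $K_\Lambda$ by adding the midpoints of consecutive entries. Moving every weight strictly between two consecutive entries to their midpoint preserves the truth of $\Lambda$. It therefore suffices to apply Lemma~\ref{lem:cost} and Theorems~\ref{thm:real} and~\ref{thm:decision} to $K_\Lambda$. The hardness reduction is unchanged.

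Finally, $\Po_{>0}(\lozenge a)\wedge\neg\Po_{>0}(\lozenge^{\le H}a)$ has size $O(\log H)$ and a finite model, and each of its models has more than $H$ states.
\end{proof}

\section{The axiomatization over $K$-valued PKSs}

\subsection{The axiomatic system $\Ax$}

Write $\dia b\Phi$ for $\Po_b(\Next\Phi)$ and $[b]\Phi$ for $\neg\dia b\neg\Phi$. The axiom schemes are:
\begin{enumerate}[label=A\arabic*.,leftmargin=3em]
\item All propositional tautologies.
\item $\dia b(\Phi\vee\Psi)\to\dia b\Phi\vee\dia b\Psi$, \quad $\neg\dia b\false$, \quad $\dia b\true$.
\item $\Po_b(\varphi)\to\Po_c(\varphi)$, for $c\preceq b$.
\item $\Po_b(\Phi\U^{\le0}\Psi)\leftrightarrow\Psi$, \quad $\Po_b(\square^{\le0}\Phi)\leftrightarrow\Phi$.
\item $\Psi\vee(\Phi\wedge\dia b\Po_b(\Phi\U^{\le h}\Psi))\to\Po_b(\Phi\U^{\le h+1}\Psi)$,\\
$\Phi\wedge\dia b\Po_b(\square^{\le h}\Phi)\to\Po_b(\square^{\le h+1}\Phi)$.
\item The converses of A5, for $b$ not rising.
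\item $\Po_b(\Phi\U^{\le h}\Psi)\to\Po_b(\Phi\U^{\le h+1}\Psi)$, \quad $\Po_b(\square^{\le h+1}\Phi)\to\Po_b(\square^{\le h}\Phi)$.
\end{enumerate}
The rules, which lead from theorems to theorems, are:
\begin{enumerate}[label=R\arabic*.,leftmargin=3em]
\item From $\Phi$ and $\Phi\to\Psi$ infer $\Psi$.
\item From $\Phi\to\Psi$ infer $\dia b\Phi\to\dia b\Psi$.
\item From $\Psi\vee(\Phi\wedge\dia b\Xi)\to\Xi$ infer $\Po_b(\Phi\U\Psi)\to\Xi$, for $b$ not rising.
\item From $\Xi\to\Phi\wedge\dia b\Xi$ infer $\Xi\to\Po_b(\square\Phi)$, for $b$ not falling.
\item From $\Xi\to\Po_{\ge q}(\varphi)$ infer $\Xi\to\Po_{\ge r}(\varphi)$, provided there is $p\in K$ with $p<q<r$ such that no threshold in $\Xi$ or $\varphi$ lies in $[p,r)$.
\item From $\Po_{>q}(\varphi)\to\Xi$ infer $\Po_{>r}(\varphi)\to\Xi$, provided there is $p\in K$ with $r<q<p$ such that no threshold in $\Xi$ or $\varphi$ lies in $(r,p]$.
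\end{enumerate}
We write $\vdash\Phi$ for theoremhood, and call $\Phi$ \emph{consistent} if $\nvdash\neg\Phi$.

For $K=[0,1]$, all side conditions are decidable. A6 and R3 apply to the strict bounds, and R4 to the non-strict ones. R5 asks that $0<q<r$ with no threshold in $[q,r)$, and R6 asks that $r<q<1$ with no threshold in $(r,q]$.

\begin{proposition}[Soundness]\label{prop:sound}
Every theorem of $\Ax$ is valid over $K$.
\end{proposition}
\begin{proof}
By the normal condition, any finite sequence of states can be continued forever with weights as close to $1$ as desired. Hence $v(u,\top)=1$ and $v(u,\Next\Phi)=\sup\{P(u,u'):u'\models\Phi\}$. This gives A2, A4 and R2. The cases A1, A3, A7 and R1 are immediate.

In A5 and A6, let $\varphi$ be the path formula with horizon $h+1$. If the current state $u$ does not already settle $\varphi$, then splitting off the first step gives
\[
v(u,\varphi)=\sup_{u'}\min\{P(u,u'),\,v(u',\varphi^-)\}.
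\]
This number exceeds $r$ iff $u\models\dia{{>}r}\Po_{>r}(\varphi^-)$. It is at least $r$ if $u\models\dia{{\ge}r}\Po_{\ge r}(\varphi^-)$. So A5 is valid, and A6 is valid for strict bounds.

For R3 with a strict bound, take an until path whose weights all meet the bound. The premise propagates $\Xi$ backwards from the target. For R4 with bound ${\ge}r$, start at a state satisfying $\Xi$. For each $q<r$, the premise yields an infinite path within $\Xi\wedge\Phi$ whose weights all exceed $q$. The remaining instances of A6, R3 and R4 have exact bounds and follow from Lemma~\ref{lem:bounds}(i).

For R5 and R6 we modify a countermodel. Let $I=[\alpha,\beta]\subseteq[0,1]$ and $p\in I\cap K$, with $\beta<1$ or $p=\beta$. Replacing every weight in $I$ by $p$ gives another $K$-valued PKS. For $z\notin I$, the set of edges of weight at least $z$ is unchanged.

Now $\Po_{\ge r'}(\psi)$ says that, for all $z<r'$ sufficiently close to $r'$, some path satisfying $\psi$ has all weights at least $z$. The formula $\Po_{>r'}(\psi)$ says the same for all $z>r'$ sufficiently close to $r'$. By induction, the replacement preserves the truth of every formula with no threshold in $I$.

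Suppose the conclusion of R5 fails at $u$. Choose $\beta$ with $\max\{q,v(u,\varphi)\}<\beta<r$, and use $I=[p,\beta]$. Every path from $u$ satisfying $\varphi$ has a weight below $\beta$, which becomes at most $p$. Since $p<q$ and $\Xi$ remains true, the premise fails in the new structure.

Suppose the conclusion of R6 fails at $u$. Choose $\alpha$ with $r<\alpha<\min\{q,v(u,\varphi)\}$, and use $I=[\alpha,p]$. Some path from $u$ satisfying $\varphi$ has all weights at least $\alpha$, and these become at least $p$. Since $p>q$ and $\Xi$ remains false, the premise fails again.
\end{proof}

\subsection{Derived principles and consistent types}

By A2 and R2, each $[b]$ is a normal modal operator, and we use normal modal reasoning freely. For a subset $t$ of an adequate set $C$, let $\hat t$ be the conjunction of the members of $t$ and the negations of the members of $C\setminus t$. Call $t$ consistent if $\hat t$ is. For a set $Z$ of types, let $\hat Z=\bigvee_{t\in Z}\hat t$.

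By A1, A4 and A7, every consistent subset of $C$ is a type. Writing $T_C$ for the set of consistent types, we therefore have
\begin{equation}\label{eq:partition}
\vdash\bigvee_{t\in T_C}\hat t .
\end{equation}

\begin{lemma}[One-step principles]\label{lem:step}
Let $t$ be a type over $C$, let $\psi$ be a path formula occurring in $C$, and let $c$ be any bound. Then
\begin{align}
&\vdash\hat t\wedge\dia c\Po_c(\partial_t\psi)\to\Po_c(\psi),\label{eq:fold}\\
&\vdash\hat t\wedge\Po_c(\psi)\to\dia c\Po_c(\partial_t\psi)\qquad\text{if $c$ is not rising}.\label{eq:unfold}
\end{align}
\end{lemma}
\begin{proof}
For a next formula, use A4 and R2. Otherwise consider the clause defining $\partial_t\psi$. If it is the clause for $\top$, then $\vdash\hat t\to\Po_c(\psi)$ by A4 or A5, and $\vdash\dia c\Po_c(\top)$. If it is the clause for $\bot$, then $\vdash\neg\dia c\Po_c(\bot)$. In that case A4 or A6 also gives $\vdash\hat t\to\neg\Po_c(\psi)$ when $c$ is not rising. For the remaining clause, use A5 and A6.
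\end{proof}

The next proof uses R5 and R6 to reach a threshold at which both induction and coinduction are available. Note that, for fixed $\Xi$ and $\varphi$, the proviso of R5 holds for all rational $q<r$ close enough to $r$ whenever ${\ge}r$ is rising. Likewise, the proviso of R6 holds for all rational $q>r$ close enough to $r$ whenever ${>}r$ is falling.

\begin{lemma}[Consistent witnesses]\label{lem:witness}
For every adequate $C$, every requirement of every $s\in T_C$ has a witness in $T_C$.
\end{lemma}
\begin{proof}
Let $\Po_b(\varphi)\in s$, and let $r$ be the threshold of $b$. For bounds $o,d$ to be chosen and a triple $x=(t,\chi,N)$, put
\[
\hat x=\hat t\wedge\Po_o(\chi)\wedge\bigwedge_{\psi\in N}\neg\Po_d(\psi).
\]
Call $x$ consistent if $\hat x$ is.

\medskip\noindent\emph{Step 1: choice of $o$ and $d$.}
We arrange the following:
\begin{enumerate}[label=(\roman*)]
\item $o$ is not rising, $d$ is not falling, and $d\preceq o$;
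\item $c\preceq d$ for every bound $c\lhd b$ of $C$, and $d\preceq b$ if $b$ is rising;
\item the start vertex $(s,\varphi,N_0)$ is consistent.
\end{enumerate}
If $b$ is exact, take $o=d=b$. Otherwise $o$ will be ${>}q$ and $d$ will be ${\ge}q$ for some rational $q\in(0,1)$, which gives (i).

If $b$ is falling, take $q>r$ close to $r$. Then (ii) holds and $N_0=\emptyset$. If (iii) failed, we would have $\vdash\Po_{>q}(\varphi)\to\neg\hat s$. Then R6 would give $\vdash\Po_b(\varphi)\to\neg\hat s$, contrary to the consistency of $s$.

If $b$ is rising, let $N_0=\{\psi^1,\dots,\psi^k\}$, and note that $\bot\in N_0$. Put $\Xi_0=\hat s$ and $\Xi_i=\Xi_{i-1}\wedge\neg\Po_{\ge q_i}(\psi^i)$. Here $q_i<r$ is chosen so close to $r$ that the proviso of R5 holds for $\Xi_{i-1}$ and $\psi^i$.

Each $\Xi_i$ is consistent. Otherwise take the least $i$ for which it is not. Then R5 gives $\vdash\Xi_{i-1}\to\Po_b(\psi^i)$, although $\neg\Po_b(\psi^i)$ is a conjunct of the consistent formula $\Xi_{i-1}$. The proviso also ensures that $q_1<\dots<q_k$ and that these numbers exceed all thresholds of $C$ below $r$. Take $q=q_k$. Then (ii) follows from Lemma~\ref{lem:bounds}(ii). By A3, $\Xi_k$ provably implies the formula of the start vertex, which gives (iii).

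\medskip\noindent\emph{Step 2: successors.}
We consider the consistent vertices of $G_b(T_C)$ that are reachable from the start vertex through consistent vertices. From now on, reachability refers to this subgraph. Let $x=(t,\chi,N)$ be such a vertex, and let $\sigma_x$ be the disjunction of the formulas $\hat y$ over its consistent successors $y$.

Let $\Delta$ be the conjunction of the formulas $\neg\Po_d(\partial_t\psi)$ for $\psi\in N$, and the formulas $\neg\Po_c(\partial_t\psi)$ for $\Po_c(\psi)\in C\setminus t$ with $c\lhd b$. All these bounds are $\preceq o$. Hence \eqref{eq:fold} and A3 give $\vdash\hat x\to[o]\Delta$.

If $\hat t'\wedge\Po_o(\partial_t\chi)\wedge\Delta$ is consistent, then $(t',\partial_t\chi,\{\partial_t\psi:\psi\in N\})$ is a consistent successor of $x$. Indeed, A4 excludes $\partial_t\chi=\bot$, and $\Delta$ enforces the edge condition. If $N\ne\emptyset$, then $b$ is rising and $d\preceq b$, so A3 gives $\Po_b(\partial_t\psi)\notin t'$ for $\psi\in N$. Now \eqref{eq:partition} and \eqref{eq:unfold} yield
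\begin{equation}\label{eq:succ}
\vdash\hat x\to[o]\bigl(\Po_o(\partial_t\chi)\to\sigma_x\bigr),\qquad
\vdash\hat x\to\dia o\sigma_x .
\end{equation}
In particular, $x$ has a consistent successor.

\medskip\noindent\emph{Step 3: fairness.}
Let $Y$ be the set of vertices reachable from $x$, including $x$, and let $\hat Y=\bigvee_{y\in Y}\hat y$.

Suppose that all vertices of $Y$ have the middle component $\chi=\Phi\U\Psi$. Each has a successor in $Y$, so none of their types contains $\Psi$. Put $\Xi=\Po_o(\chi)\wedge\neg\hat Y$. By \eqref{eq:succ}, $\vdash\hat Y\to\neg\Psi\wedge\neg\dia o\Xi$. Together with A5 and R2, this gives
\[
\vdash\Psi\vee(\Phi\wedge\dia o\Xi)\to\Xi .
\]
By R3, $\vdash\Po_o(\chi)\to\neg\hat Y$, which refutes $\hat x$. So if the middle component of $x$ is an unbounded until formula, a vertex with middle component $\top$ is reachable.

Suppose next that all vertices of $Y$ owe $\Theta$. By \eqref{eq:succ} and A3, $\vdash\hat Y\to\Theta\wedge\dia d\hat Y$. Then R4 gives $\vdash\hat Y\to\Po_d(\square\Theta)$. But $x$ owes $\Theta$, so $\vdash\hat x\to\neg\Po_d(\square\Theta)$, either directly or by (ii) and A3. This again refutes $\hat x$. So a vertex not owing $\Theta$ is reachable from $x$.

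From the start vertex, first reach the middle component $\top$ if $\varphi$ is an unbounded until formula. Then treat the formulas $\square\Theta$ occurring in $C$ cyclically: move to a vertex not owing $\Theta$, and take one further step. The resulting path is fair, and Lemma~\ref{lem:graph} applies.
\end{proof}

\subsection{Weak completeness}

\begin{proposition}[Preservation of consistent types]\label{prop:survive}
The tableau procedure deletes no consistent type. In particular, it accepts every consistent formula.
\end{proposition}
\begin{proof}
Let $C=\cl(\Lambda)$, and assume inductively that the current set $T$ contains $T_C$. By Lemma~\ref{lem:witness}, (D1) deletes no member of $T_C$.

For (D2), fix $e=\Po_c(\square\Theta)\in C$ and let $Z=\{s\in T_C:\rank_e(s)=\infty\}$. It suffices to prove $\vdash\hat Z\to e$, for then every member of $Z$ contains $e$. Note that every member of $Z$ contains $\Theta$.

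If $c$ is exact, put $o=d=c$. Otherwise let $r$ be its threshold, and let $o$ be ${>}q$ and $d$ be ${\ge}q$ for a rational $q$ chosen as follows. If $c$ is rising, $q<r$ satisfies the proviso of R5 for $\hat Z$ and $\square\Theta$. If $c$ is falling, $q>r$ lies below every threshold of $C$ that exceeds $r$.

In all cases $o$ is not rising, $d$ is not falling, and $d\preceq o$. Moreover $o\lhd b$ for every bound $b$ of $C$ relevant to $e$; for falling $c$ this uses Lemma~\ref{lem:bounds}(ii). Put $\Omega=\Po_o(\Theta\U\hat Z)$. We claim that
\begin{equation}\label{eq:return}
\vdash\hat s\to\dia o\Omega\qquad\text{for every }s\in Z .
\end{equation}

The sets $F_j$ stabilize and $s$ belongs to none of them. So $s$ has a requirement $\rho$ with a relevant bound such that, in every witness $t_0t_1\cdots$ for $\rho$ in $T$, some $i\ge1$ has $\Theta\in t_1\cap\dots\cap t_i$ and $\rank_e(t_i)=\infty$.

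Suppose that $\hat s\wedge\neg\dia o\Omega$ is consistent. Take an adequate $C'\supseteq C\cup\{\dia o\Omega\}$. By \eqref{eq:partition} there is $s'\in T_{C'}$ with $s'\cap C=s$ and $\dia o\Omega\notin s'$. Lemma~\ref{lem:witness}, applied to $C'$, gives a witness $t'_0t'_1\cdots$ for $\rho\in s'$ in $T_{C'}$. By (W3) at position $0$, we have $\Omega\notin t'_1$. By (W3) at position $1$,
\[
t'_1t'_2\cdots\not\models\Theta\U\hat Z .
\]
On the other hand, the types $t_i=t'_i\cap C$ form a witness for $\rho\in s$ in $T_C\subseteq T$. Hence some $i\ge1$ has $\Theta\in t_1\cap\dots\cap t_i$ and $t_i\in Z$. Since $t'_i$ is consistent, it contains $\hat Z$. This contradiction proves \eqref{eq:return}.

Thus $\vdash\hat Z\to\Theta\wedge\dia o\Omega$. By A6, $\vdash\Omega\to\hat Z\vee(\Theta\wedge\dia o\Omega)$. Combining these with A3, we obtain $\vdash\Omega\to\Theta\wedge\dia d\Omega$, and R4 gives $\vdash\Omega\to\Po_d(\square\Theta)$. By A5, $\vdash\hat Z\to\Omega$. Therefore
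\[
\vdash\hat Z\to\Po_d(\square\Theta).
\]
This yields $\vdash\hat Z\to e$, by R5 if $c$ is rising and by A3 otherwise.

Finally, a consistent $\Lambda$ belongs to a consistent type by \eqref{eq:partition}, and that type remains.
\end{proof}

\begin{theorem}[Weak completeness over every scale]\label{thm:complete}
For every closed $K\subseteq[0,1]$ containing $0$ and $1$, and every PoCTL formula $\Lambda$,
\[
\models_K\Lambda\quad\Longleftrightarrow\quad\Lambda\text{ is a theorem of }\Ax .
\]
In particular, $\mathrm{Ax}_{[0,1]}$ axiomatizes validity over all countable normalized PKSs.
\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop:sound}. If $\Lambda$ is not a theorem, then $\neg\Lambda$ is consistent. It is accepted by Proposition~\ref{prop:survive}, and has a $K$-valued model by Theorem~\ref{thm:real}.
\end{proof}

\subsection{Strong completeness and its limit}

PoCTL is not compact \cite{Li25}, so infinite premise sets call for infinitary rules. We use Goldblatt's method of rules under nested contexts \cite{Gol82}. Contexts are generated by $\mathcal F::=\#\mid\Xi\to\mathcal F\mid[b]\mathcal F$, and $\mathcal F(\Phi)$ is the result of putting $\Phi$ for $\#$. With $q$ ranging over rationals, consider the following rules.
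\begin{enumerate}[label=($\omega$\arabic*),leftmargin=3em]
\item From $\mathcal F(\Po_{\ge q}(\varphi))$ for all $0<q<r$, infer $\mathcal F(\Po_{\ge r}(\varphi))$.
\item From $\mathcal F(\neg\Po_{>q}(\varphi))$ for all $r<q<1$, infer $\mathcal F(\neg\Po_{>r}(\varphi))$.
\item From $\mathcal F(\neg\Po_{>r}(\Phi\U^{\le h}\Psi))$ for all $h\in\mathbb N$, infer $\mathcal F(\neg\Po_{>r}(\Phi\U\Psi))$.
\end{enumerate}
Write $\Gamma\vdash^\omega\Phi$ if $\Phi$ belongs to the least set that contains $\Gamma$ and the theorems of $\Ax$ and is closed under modus ponens and these rules. An occurrence is \emph{positive} if it lies under an even number of negations, after abbreviations are expanded, and \emph{negative} otherwise.

\begin{theorem}[Restricted strong completeness]\label{thm:strong}
If all occurrences of the unbounded always operator in $\Gamma\cup\{\neg\Lambda\}$ are positive, then $\Gamma\models_K\Lambda$ iff $\Gamma\vdash^\omega\Lambda$.
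\end{theorem}
\begin{proof}
For the context $\#$, the three rules preserve truth at a state by the definition of $v$. Induction on contexts extends this to all instances and gives soundness.

Prefixing all formulas of a rule instance by $\Xi\to{}$ or by $[b]$ gives another instance. Induction on derivations therefore gives the deduction theorem. It also shows that $\Delta\vdash^\omega\Phi$ implies $\{[b]\Psi:\Psi\in\Delta\}\vdash^\omega[b]\Phi$.

A \emph{world} is a set that is closed under $\vdash^\omega$ and contains exactly one of $\Phi$ and $\neg\Phi$ for each $\Phi$. Every set that does not derive $\false$ extends to a world. To see this, enumerate the formulas and the countably many rule instances. At each formula, add it or its negation so that $\false$ remains underivable. At each rule instance, add its conclusion if this keeps $\false$ underivable. If it does not, some premise is underivable, and we add the negation of that premise. The union is a world.

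Write $t\to_qt'$ if $[{>}q]\Psi\in t$ always implies $\Psi\in t'$. If $\dia{{>}q}\Phi\in t$, the facts above show that $\{\Phi\}\cup\{\Psi:[{>}q]\Psi\in t\}$ does not derive $\false$. So there is a world $t'$ with $t\to_qt'$ and $\Phi\in t'$.

Suppose $\Gamma\nvdash^\omega\Lambda$. Take a countable set of worlds that contains an extension of $\Gamma\cup\{\neg\Lambda\}$ and contains such a $t'$ for each of its members $t$ and each $\dia{{>}q}\Phi\in t$. Put
\[
L(t)=AP\cap t,\qquad P(t,t')=\sup\{q:t\to_qt'\}.
\]
The normal condition holds by A2. By A3, $P(t,t')>q$ implies $t\to_qt'$. Also by A3, the relation $\to_q$ is constant as $q$ ranges over an open interval disjoint from $K$. Hence $P(t,t')\in K$.

Let $\mu(t,\varphi)=\sup\{q:\Po_{>q}(\varphi)\in t\}$. By A3, ($\omega$1) and ($\omega$2), we have $\Po_b(\varphi)\in t$ iff $\mu(t,\varphi)$ meets $b$. Let $\nu(t,\varphi)$ be defined like $v(t,\varphi)$, with membership in place of truth. Lemmas~\ref{lem:res} and~\ref{lem:step} apply to worlds, by intersecting them with an adequate set.

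We first show $\mu\le\nu$. Let $\Po_{>q}(\varphi)\in t$. If $\varphi$ is an unbounded until formula, ($\omega$3) allows us to replace it by a bounded one. By \eqref{eq:unfold} there is a path $t=t_0\to_qt_1\to_q\cdots$ with $\Po_{>q}(\varphi_j)\in t_j$ for all $j$. No $\varphi_j$ is $\bot$, so this path satisfies $\varphi$ and $\nu(t,\varphi)\ge q$.

Next, $\nu(t,\varphi)\le\mu(t,\varphi)$ if $\varphi$ is not an unbounded always formula. Indeed, if $\nu(t,\varphi)>q$, some $\to_q$-path from $t$ has a residual equal to $\top$. Applying \eqref{eq:fold} backwards along it gives $\Po_{>q}(\varphi)\in t$.

The temporal operators are monotone. A simultaneous induction now shows that membership implies truth for formulas in which unbounded always occurs only positively, and that truth implies membership when it occurs only negatively. Thus $\Gamma\cup\{\neg\Lambda\}$ is satisfiable over $K$.
\end{proof}

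To show that other rules cannot remove the restriction, define a \emph{calculus} to be any set $\mathcal R$ of pairs $(\Delta,\Phi)$, where $\Delta$ is a set of formulas. Write $\Gamma\vdash_{\mathcal R}\Phi$ if $\Phi$ belongs to the least superset of $\Gamma$ closed under $\mathcal R$. Rules that apply only to theorems are covered by listing all theorems with $\Delta=\emptyset$.

Sets of formulas are points of a Cantor space, so we may ask whether $\mathcal R$ is $\Sig$. This class includes all countable, Borel, analytic and coanalytic sets. We use two standard facts \cite[Sections 25, 32 and 37]{Kec95}.
\begin{itemize}
\item The class $\Sig$ is closed under countable unions and intersections, continuous preimages and projections. In $2^{\mathbb N}$ it is not closed under complements.
\item For each $\Sig$ set $A\subseteq2^{\mathbb N}$ there is a tree $W$ on $2\times2\times\mathbb N$ such that $\alpha\in A$ iff, for some $\beta\in2^{\mathbb N}$, the following tree has no infinite branch:
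\[
W(\alpha,\beta)=\{\sigma:(\alpha{\restriction}|\sigma|,\beta{\restriction}|\sigma|,\sigma)\in W\}.
\]
\end{itemize}

\begin{theorem}[No $\Sig$ calculus is strongly complete]\label{thm:nogo}
For no scale $K$ and no $\Sig$ calculus $\mathcal R$ does $\vdash_{\mathcal R}$ coincide with $\models_K$. The same holds for consequence over finitely-valued PKSs. This is so even for the conclusion $\false$ and premise sets whose only occurrence of unbounded always is in the premise $\neg\Po_{>0}(\square a)$.
\end{theorem}
\begin{proof}
We have $\Gamma\vdash_{\mathcal R}\false$ iff there are a well-ordered set $D$ of formulas containing $\false$ and a family $(\Delta_\Phi)_{\Phi\in D}$ with the following property. For each $\Phi\in D$, either $\Phi\in\Gamma$, or $(\Delta_\Phi,\Phi)\in\mathcal R$ and all members of $\Delta_\Phi$ precede $\Phi$ in $D$. Being a well-order is coanalytic, so $\{\Gamma:\Gamma\vdash_{\mathcal R}\false\}$ is $\Sig$.

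Take a $\Sig$ set $A$ whose complement is not $\Sig$, and a tree $W$ for it. The tree is nonempty because $A\ne2^{\mathbb N}$. Choose distinct atoms $a$, $g_j$ for $j\in\mathbb N$, and $p_\sigma$ for $\sigma\in\mathbb N^{<\omega}$. For a binary word $\eta$, let $\hat\eta$ be the conjunction stating that $g_0,\dots,g_{|\eta|-1}$ have the values given by $\eta$.

Let $\Gamma_\alpha$ consist of $a\wedge p_\emptyset$, $\neg\Po_{>0}(\square a)$, and the formulas
\[
\hat\eta\to\neg\Po_{>0}\bigl(\lozenge(p_\sigma\wedge\neg\dia{{>}\tfrac12}(a\wedge p_{\sigma i}))\bigr)
\qquad\text{for }(\alpha{\restriction}|\eta|,\eta,\sigma i)\in W .
\]
Whether a given formula belongs to $\Gamma_\alpha$ depends on finitely many bits of $\alpha$. So $\alpha\mapsto\Gamma_\alpha$ is continuous.

Suppose that $\Gamma_\alpha$ holds at a state $u$ of some PKS. Read $\beta$ from the values of the atoms $g_j$ at $u$. If $W(\alpha,\beta)$ had an infinite branch $\gamma$, the displayed formulas would successively give states $u=u_0,u_1,\dots$ with $u_l\models a\wedge p_{\gamma\restriction l}$ and $P(u_l,u_{l+1})>1/2$. Then $v(u,\square a)\ge1/2$, a contradiction. Hence $\alpha\in A$.

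Conversely, suppose that $W(\alpha,\beta)$ has no infinite branch. Take its nodes as states, together with a sink. Give weight $1$ to the edges from a node to its children and from every state to the sink, and weight $0$ to all other pairs. Let $a$ hold everywhere except at the sink, let $p_\sigma$ hold only at $\sigma$, and let the atoms $g_j$ spell $\beta$ at the root. This $\{0,1\}$-valued PKS satisfies $\Gamma_\alpha$ at the root.

Thus, in each of the classes considered, $\Gamma_\alpha$ entails $\false$ iff $\alpha\notin A$. If $\vdash_{\mathcal R}$ agreed with consequence on these sets, the complement of $A$ would be $\Sig$.
\end{proof}

\section{Conclusion}

PoCTL has a finitary, sound and weakly complete axiomatization over every closed scale, including the unrestricted scale $[0,1]$. The scale enters only through side conditions. Unfolding and induction are dropped at rising bounds, coinduction is dropped at falling bounds, and two fresh-threshold rules make up for both losses. The same tableau decides satisfiability with binary horizons in time $2^{O(n)}$ over unrestricted and over finitely-valued PKSs. For infinite premise sets, countably many rule instances suffice under the polarity restriction of Theorem~\ref{thm:strong}, and no $\Sig$ set of instances suffices in general.

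We have not treated sets of degrees that are not closed, for which the possibility of a path need not be one of the degrees. Our models may also branch infinitely, so the logic of finitely branching structures with infinitely many values remains to be axiomatized.

\end{document}
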